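\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\Op}{\mathrm{Op}}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\dist}{\mathrm{dist}}
\title{A sharp uncertainty relation between ensemble volume, energy spread and classical instability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Classical instability is shown to force a lower bound on Hall's ensemble volume, the exponential of the entropy. Consider a free particle on a closed Riemannian manifold of dimension $n\geq2$, with large mean wavenumber $\lambda$ and wavenumber spread at most $\sigma$, where $1/\ln\lambda\ll\sigma\ll1$. The volume $V$ of its position distribution satisfies $\sigma\ln(\lambda^{(n-1)/2}V)\geq k\chi-o(1)$. Here $\chi$ is the least rate of volume expansion along geodesics, and $k\approx0.3958$ is fixed by the Airy function. The bound is asymptotically attained if the geodesic flow is Anosov or the curvature is nonpositive. The same statements hold for Renyi volumes, with $k=\pi/2$ on the side containing the $L^1$ norm and $k=0$ just on the other side. For spread $1/\ln\lambda$, a necessary and sufficient condition on the geodesic flow is found for the least volume to exceed $\lambda^{-(n-1)/2}$ by a power of $\lambda$. In constant negative curvature, all eigenfunctions are shown to have $V\geq\lambda^{-(n-1)/4-o(1)}$.
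\end{abstract}

\section{INTRODUCTION}

Hall \cite{hall} singled out the exponential of the entropy, on geometric grounds, as the volume occupied by an ensemble. Building on \cite{zed}, he proposed it as the measure with which to compare classical and quantum localisation, in preference to Renyi volumes such as the inverse participation ratio. The proposal says what to compute, but not how the answer depends on the classical motion.

The first aim here is to supply such a law, for a free particle on a closed manifold of dimension $n$. If the mean wavenumber is $\lambda$, and its root-mean-square deviation $\sigma$ is at most one, the position distribution occupies at least a constant times the volume $V_B=\lambda^{-(n-1)/2}$ of a diffraction-limited beam. It will be shown that, for $1/\ln\lambda\ll\sigma\ll1$,
\begin{equation}\label{law}
V\geq V_B\exp\left[\frac{k\chi-o(1)}{\sigma}\right],\qquad k\approx0.3958,
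\end{equation}
where $\chi$ is the least rate of volume expansion along geodesics. If the flow is Anosov or the curvature is nonpositive, then $\chi$ is the smallest sum of positive Lyapunov exponents, and Eq.~(\ref{law}) is sharp. The corresponding constant for Renyi volumes jumps from $\pi/2$ to $0$, and the jump occurs exactly at the ensemble volume.

The second aim is to decide when the gain over $V_B$ is a power of $\lambda$. For $\sigma=1/\ln\lambda$ a necessary and sufficient condition is obtained, with no assumption on curvature or conjugate points. Under this condition the gain applies to every eigenfunction of large eigenvalue. In constant negative curvature, the exponent in $V_B$ is halved for eigenfunctions.

There are several connections with earlier work. The baseline $V_B$ comes from Sogge's $L^p$ estimates \cite{sogge}, and corresponds to the bound $\|\psi\|_1\geq c\lambda^{-(n-1)/4}$ of Sogge and Zelditch \cite{sz}. Huang and Sogge \cite{hs} found the optimal $L^p$ bounds, $2<p\leq2(n+1)/(n-1)$, for narrow spectral windows in negative curvature. These improve the $L^1$ bound by arbitrary powers of the inverse width, for widths down to $1/\ln\lambda$. Theorem 1 below shows that the gain is exponential in $1/\sigma$, and finds its rate. Blair \cite{blair} has derived non-concentration estimates from the growth of the linearised flow.

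The idea of combining hyperbolic dispersion with an uncertainty principle comes from Anantharaman and Nonnenmacher \cite{an}. They bound the dynamical entropy of weak limits of eigenfunctions, rather than the entropy of an individual position distribution. Non-concentration on small sets is known for graphs with few short cycles \cite{bl}. The reduction to geodesic tubes used here follows the approach of Blair and Sogge \cite{bs}, and rests on a weighted estimate quoted in Sec.~III.B. The extremal states are Gaussian beams \cite{ralston} with slowly varying envelopes. Such states, including the cosine envelope responsible for $\pi/2$, are familiar from scars on closed orbits \cite{scar}. The main point here is that no other state does better.

Section II introduces the relevant quantities and gives examples. The uncertainty relation is derived in Section III, with one estimate deferred to the Appendix. Applications follow in Section IV, and conclusions in Section V.

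\section{VOLUMES, INSTABILITY AND EXAMPLES}

\subsection{Volumes}

Let $M$ be a smooth closed Riemannian manifold of dimension $n\geq2$. Write $d=n-1$, let $P=\sqrt{-\nabla^2}$, and let $|E|$ be the measure of a set $E$. For a normalised wavefunction $\psi$ with density $\rho=|\psi|^2$, the Renyi and ensemble volumes are
\begin{equation}
V_\alpha=\Big(\int\rho^{1+\alpha}\Big)^{-1/\alpha},\qquad V=V_0=\exp\Big(-\int\rho\ln\rho\Big).
\end{equation}
They are non-increasing in $\alpha$, and $V_{-1/2}=\|\psi\|_1^2$.

Let $\mathcal S(\lambda,\sigma)$ be the set of normalised states with $\lambda/2\leq\langle P\rangle\leq2\lambda$ and root-mean-square deviation $\Delta P\leq\sigma$. Let $V_\alpha(\lambda,\sigma)$ be the infimum of $V_\alpha$ over this set. In proving lower bounds one may take $\lambda=\langle P\rangle$, so that $\|(P-\lambda)\psi\|\leq\sigma$, since this changes $V_B=\lambda^{-d/2}$ by a bounded factor.

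For $p=2+4/d$, a function $\psi_j$ with spectrum in $[j,j+1)$ obeys $\|\psi_j\|_p\leq C(1+j)^{1/p}\|\psi_j\|$ \cite{sogge}. If $\sigma\leq1$, summing over $j$ by Cauchy--Schwarz with weights $1+|j-\lambda|$ gives $\|\psi\|_p^p\leq C\lambda$. Equivalently $\int\rho(\rho V_B)^{2/d}\leq C$, and hence
\begin{equation}\label{base}
V_\alpha\geq cV_B\quad(\alpha\leq2/d),\qquad \int\rho\,\ln_+(\rho V_B)\leq C .
\end{equation}

\subsection{Instability}

Let $\varphi_t$ be the geodesic flow on the unit sphere bundle $SM$, and $\gamma_\zeta$ the geodesic starting at $\zeta\in SM$. In a parallel normal frame the Jacobi equation reads $z''+R(s)z=0$, with $z\in\mathbb R^d$. Let $S_\zeta(t)$ be the symplectic matrix taking $(z,z')$ from time $0$ to time $t$. Define $J(\zeta,t)$ to be the product of its $d$ largest singular values, and
\begin{equation}
\chi=\liminf_{T\to\infty}T^{-1}\min_\zeta\ln J(\zeta,T).
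\end{equation}
Note that $1\leq\|S_\zeta(t)\|\leq J(\zeta,t)$, and that $\ln J$ is uniformly Lipschitz in $t$.

Call $M$ {\it regular} if the linearised flow preserves a continuous Lagrangian subbundle whose vectors stay bounded in negative time. Manifolds with Anosov flow are regular, via the unstable bundle. So are manifolds of nonpositive curvature, via the Jacobi fields of expanding horospheres \cite{horo}.

\medskip\noindent{\it Lemma 1:} If $M$ is regular, then $\chi$ is the minimum over ergodic invariant measures of the sum of the positive Lyapunov exponents. Moreover, some $\zeta$ satisfies
\begin{equation}\label{orbit}
|t|^{-1}\ln J(\zeta,t)\to\chi\qquad(t\to\pm\infty).
\end{equation}

\noindent{\it Proof:} The volume expansion on the subbundle is $\exp\int_0^Tq(\varphi_t\zeta)dt$ for a continuous function $q$, and is at most $J(\zeta,T)$. Hence $\chi\geq\int q\,d\mu$, where $\mu$ is an ergodic measure minimising this integral among invariant measures. At $\mu$-almost every point, the subbundle lies in the sum of the Oseledets spaces with nonnegative exponents. Being Lagrangian, it contains the symplectic complement of that sum, namely the spaces with positive exponents. Thus $\int q\,d\mu$ is the sum of the positive exponents of $\mu$. For any ergodic measure this sum is almost surely the limit on the left of Eq.~(\ref{orbit}), and so is at least $\chi$. $\Box$

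\medskip
When $R$ is constant along a geodesic and nonpositive, the Lyapunov sum is $\mathrm{tr}\sqrt{-R}$. This gives the nonzero entries of Table I.

\begin{center}
TABLE I. Examples of the rate $\chi$\\[3pt]
\begin{tabular}{|lc|}\hline
Manifold & $\chi$\\ \hline
Round sphere or flat torus & $0$\\
Constant curvature $-1$ & $n-1$\\
Complex hyperbolic, curvature ranging over $[-4,-1]$ & $n$\\
Product of two surfaces of curvature $-1$ & $1$\\ \hline
\end{tabular}
\end{center}

\subsection{Two constants}

The following picture motivates Eq.~(\ref{law}). A beam focused at arclength $s=0$ has cross-section about $V_Be^{\chi|s|}$. Giving it an envelope $\sigma^{1/2}f(\sigma s)$, with $\|f\|=1$, produces a spread $\sigma\|f'\|$ and an excess entropy $(\chi/\sigma)\int|t|f^2$. Volumes with $\alpha<0$ respond instead to the widest part of the beam.

Two one-dimensional inequalities are therefore relevant:
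\begin{equation}\label{airy}
\|f'\|\int|t|f^2dt\geq k\|f\|^3,\qquad
\|f'\|\geq\frac{\pi}{2L}\|f\|\quad\mbox{if }\mathrm{supp}f\subseteq[-L,L].
\end{equation}
Here $k=2(a/3)^{3/2}$, where $-a\approx-1.01879$ is the first zero of $\mathrm{Ai}'$. The first inequality follows by rescaling, since $a$ is the lowest eigenvalue of $-\partial_t^2+|t|$. Both are sharp among smooth compactly supported functions.

\section{THE UNCERTAINTY RELATION}

\subsection{Statement}

Put $k_\alpha=\pi/2$ for $\alpha<0$, $k_0=k$, and $k_\alpha=0$ for $\alpha>0$.

\medskip\noindent{\it Theorem 1:} Fix $-1<\alpha\leq2/d$, and let $\lambda\to\infty$, $\sigma\to0$, $\sigma\ln\lambda\to\infty$. On every closed manifold,
\begin{equation}\label{main}
\liminf\ \sigma\ln[V_\alpha(\lambda,\sigma)/V_B]\ \geq\ k_\alpha\chi .
\end{equation}
If $M$ is regular, the limit exists and equals $k_\alpha\chi$.

\medskip
In particular, on a regular manifold and in this range of $\sigma$,
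\begin{equation}
\inf_{\psi\in\mathcal S(\lambda,\sigma)}\|\psi\|_1=\lambda^{-(n-1)/4}\exp\left[\frac{\pi\chi+o(1)}{4\sigma}\right].
\end{equation}

\subsection{Notation and a two-time estimate}

Write $r=\lambda^{-1/2}$ and $U(t)=e^{-it(P-\lambda)}$. A quantity is {\it negligible} if it is $O(\lambda^{-N})$ for every $N$. Fix $s_0>0$ sufficiently small in terms of $M$, and a smooth even probability density $g$ supported in $(-s_0,s_0)$. Then
\[
G=\int g(t)U(t)\,dt
\]
is a self-adjoint contraction, and $\|G\psi-\psi\|\leq\|(P-\lambda)\psi\|$.

One deep result is quoted. If $n\geq3$, $u$ has spectrum in $[\lambda,\lambda+1]$, and $w\geq0$, then for every $\epsilon>0$
\begin{equation}\label{mt}
\int|u|^2w\leq C_\epsilon\lambda^\epsilon\|u\|^2\,\sup_{\mathcal T}\Big(V_B^{-1}\int_{\mathcal T}w^{(n+1)/2}\Big)^{2/(n+1)},
\end{equation}
where $\mathcal T$ ranges over the $r$-neighbourhoods of unit geodesic segments. This is Proposition 2.1 of \cite{mt}, the Riemannian form of an inequality of Carbery, Iliopoulou and Wang \cite{ciw}, and follows from refined decoupling \cite{dec}. (It is stated in \cite{mt} for a smoothed spectral projector, which gives the above form on subdividing the interval.)

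Partition $M$ into cells of diameter at most $Cr$ and measure at least $cr^n$. For fixed $\eta>0$, let $\tilde E$ be the union of the cells of which $E$ fills a fraction at least $\lambda^{-\eta}$. Then, uniformly in the measurable set $E$,
\begin{equation}\label{dense}
|\tilde E|\leq\lambda^\eta|E|,\qquad\|1_{E\setminus\tilde E}\,G\|\to0 .
\end{equation}
Indeed, $E\setminus\tilde E$ fills a fraction $O(\lambda^{-\eta})$ of every $\mathcal T$. One applies Eq.~(\ref{mt}) on unit intervals in $[\lambda/2,2\lambda]$, and sums using the rapid decay of the Fourier transform of $g$. For $n=2$ one applies it on $M\times S^1$, to functions constant on the circle.

Momenta are measured in units of $\lambda$, so that $SM\subset T^*M$, and $\varphi_t$ is extended as the Hamiltonian flow of $|\xi|$. A symbol $a$ has {\it scale} $\ell$ if $|\partial^\beta a|\leq C_\beta\ell^{-|\beta|}$ for all $\beta$. Its left quantisation in a fixed atlas, with $\hbar=1/\lambda$, is $\Op(a)$. A {\it tube} of width $\ell$ and centre $\zeta$ is the $C\ell$-neighbourhood in $T^*M$ of $\{\varphi_s\zeta:|s|\leq s_0\}$. Subdividing finitely many flow boxes gives symbols of scale $\ell$, supported in boundedly overlapping tubes of width $\ell$, whose sum is $1$ within distance $\ell$ of $SM$.

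For the width $\ell_1=\lambda^{-0.45}$, denote these {\it wide} tubes by $\Omega_\nu$, their centres by $\zeta_\nu$, and the operators by $A_\nu=\Op(a_\nu)$. For any index set $I$, the operator $A_I=\sum_{\nu\in I}A_\nu$ has norm at most $C$. If $I$ contains all indices, then $A_IG-G$ and $GA_I-G$ are negligible, because $P/\lambda-1$ is elliptic away from $SM$.

\medskip\noindent{\it Proposition:} There are $\eta,\tau>0$, depending only on $M$, with the following property. Let $\lambda\to\infty$, $0\leq T\leq\tau\ln\lambda$ and $|E|,|F|\leq\lambda^\eta V_B$. Then
\begin{equation}\label{two}
\frac{|E|\,|F|}{V_B^2\min_{\nu\in I}J(\zeta_\nu,T)}\to0\quad\mbox{implies}\quad\|1_FG\,U(T)A_I\,G1_E\|\to0 .
\end{equation}

\medskip
Thus a wave of wavenumber $\lambda+O(1)$ cannot pass from $E$ to $F$ unless the product of their volumes accommodates the classical expansion. The sets may have any shape. The proof is in the Appendix.

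\subsection{Derivation of the lower bound}

The Proposition will be used to construct an envelope for an arbitrary state, by a method modelled on the translation representation of Lax and Phillips \cite{lp}.

By Eq.~(\ref{base}) one may assume $\alpha\leq0$ and $\chi>0$. Take any sequence of states with $\|(P-\lambda)\psi\|\leq\sigma$ along which $\sigma\ln(V_\alpha/V_B)$ tends to a finite limit $b$. It must be shown that $b\geq k_\alpha\chi$. Fix $0<\epsilon<1$, and for integers $j\geq0$ define
\[
E_j=\{\rho\geq V_B^{-1}e^{-j\epsilon\chi/\sigma}\},\qquad v_j=G1_{E_j}\psi,\qquad U=U(\epsilon/\sigma).
\]
Then $|E_j|\leq V_Be^{j\epsilon\chi/\sigma}$. Since $1/\sigma\to\infty$ and $1/\sigma=o(\ln\lambda)$, the Proposition with all indices gives, for fixed integers,
\begin{equation}\label{orth}
\langle v_j,U^iv_l\rangle\to0\qquad\mbox{whenever }|i|>j+l .
\end{equation}

Pass to a subsequence along which all inner products among the vectors $U^iv_j$ and $U^i\psi$ converge. The limits define a Hilbert space, with vectors $v_j,\psi$ and a unitary $U$, in which Eq.~(\ref{orth}) is exact. With $c_j=\lim\int_{E_j}\rho$, one has in this space
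\begin{equation}\label{lim}
\|\psi\|=1,\quad\|U\psi-\psi\|\leq\epsilon,\quad\langle v_j,\psi\rangle=c_j,\quad\|v_j\|^2\leq c_j .
\end{equation}

For $m\in\mathbb Z$, let $\mathcal D_m$ be the closed span of the $U^iv_l$ with $i+l\leq m$. These spaces increase with $m$, and $U\mathcal D_m=\mathcal D_{m+1}$. Let $\Pi_m$ project onto $\mathcal D_m\ominus\mathcal D_{m-1}$, and put $f_m=\|\Pi_m\psi\|$. The vector $v_j$ lies in $\mathcal D_j$, and is orthogonal to $\mathcal D_{-j-1}$ by Eq.~(\ref{orth}). Also $\|\Pi_mU\psi\|=f_{m-1}$. Hence Eq.~(\ref{lim}) gives
\begin{equation}\label{env}
c_j\leq\sum_{|m|\leq j}f_m^2\leq1,\qquad\sum_m(f_m-f_{m-1})^2\leq\epsilon^2 .
\end{equation}
Let $f$ be the piecewise linear function with $f(m\epsilon)=f_m/\sqrt\epsilon$. Provided $c_j\to1$, it follows that
\begin{equation}\label{interp}
\|f'\|\leq1,\qquad\|f\|^2\geq1-\epsilon^2/6,\qquad
\int|t|f^2\leq\epsilon\sum_m(|m|+1)f_m^2\leq2\epsilon+\epsilon\sum_{j\geq1}(1-c_j).
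\end{equation}

Suppose $\alpha=0$. Then $\sigma\ln(V/V_B)$ is the mean of $Z=-\sigma\ln(\rho V_B)$ with respect to $\rho$. The negative part of $Z$ has mean $O(\sigma)$ by Eq.~(\ref{base}), and $Z>j\epsilon\chi$ outside $E_j$. Fatou's lemma gives
\[
b\geq\epsilon\chi\sum_{j\geq1}(1-c_j).
\]
In particular $c_j\to1$, and Eqs.~(\ref{airy}) and (\ref{interp}) yield $b\geq\chi[k-O(\epsilon)]$.

Suppose $\alpha<0$. The probability outside $E_j$ is at most $[V_\alpha/(V_Be^{j\epsilon\chi/\sigma})]^{|\alpha|}$, so $c_j=1$ whenever $j\epsilon\chi>b$. By Eq.~(\ref{env}), $f$ is supported in $|t|\leq b/\chi+2\epsilon$. The second inequality of Eq.~(\ref{airy}) yields $b\geq\chi[\pi/2-O(\epsilon)]$.

Letting $\epsilon\to0$ proves Eq.~(\ref{main}).

\subsection{Paraxial waves}

Both sharpness and the Proposition use the paraxial approximation. Fix a geodesic $\gamma_\zeta$ with parallel normal frame $e_1,\dots,e_d$, and put
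\[
\Phi(s,z)=\exp_{\gamma_\zeta(s)}\Big(r\sum_iz_ie_i(s)\Big).
\]
Fix a cutoff $0\leq\vartheta\leq1$ on $\mathbb R^d$, equal to $1$ near the origin and with small support. Where $\vartheta(rz)\neq0$, the Jacobian $j_\Phi$ is comparable to $V_B$, and $\Phi$ is injective over each $s$-interval of length $20s_0$. Define
\begin{equation}
\B w(x)=\sum_{\Phi(s,z)=x}e^{i\lambda s}\,j_\Phi^{-1/2}\,\vartheta(rz)\,w(s,z).
\end{equation}
With $D=-i\partial$, let
\[
Q(s)=\tfrac12\big(|D_z|^2+z\cdot R(s)z\big),\qquad H=D_s+Q(s).
\]
Let $\N_m(w)$ be the sum of the $L^2$ norms of all monomials of degree at most $m$ in $z$, $D_z$ and $rD_s$, applied to $w$.

\medskip\noindent{\it Lemma 2:} If $w$ is supported in an $s$-interval of length $L\geq1$, then uniformly in $\zeta$
\begin{equation}\label{parax}
\|(P-\lambda)\B w-\B Hw\|\leq CL^{1/2}\,r\,\N_8(w).
\end{equation}

\noindent{\it Proof:} Each point has $O(L)$ preimages. This accounts for the factor $L^{1/2}$, which is omitted below. In Fermi coordinates $(s,y)$, $y=rz$, the inverse metric has $ss$-entry $1+y\cdot Ry+O(|y|^3)$, and its other entries are Euclidean up to $O(|y|^2)$. Hence $P^2$ acts on $w$ as $(\lambda+D_s)^2+2\lambda Q$, with error $O(\lambda r\N_4(w))$. The same is true of $(\lambda+H)^2$. Thus
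\[
\mathcal Ew=P^2\B w-\B(\lambda+H)^2w\quad\mbox{satisfies}\quad\|\mathcal Ew\|\leq C\lambda r\N_4(w).
\]
If $\mathcal Rw$ denotes the difference in Eq.~(\ref{parax}), then $(P+\lambda)\mathcal Rw=\mathcal Ew-\mathcal RHw$. Therefore
\[
\|\mathcal Rw\|\leq Cr\N_4(w)+\|\mathcal R(H/\lambda)w\|.
\]
Apply this three times. Then use $\N_m(Hw/\lambda)\leq Cr\N_{m+2}(w)$ and the trivial bound $\|\mathcal Rw\|\leq C\lambda\N_2(w)$. $\Box$

\medskip
Let $\mathcal U(s,s')$ be the unitary propagator of the oscillator $Q(s)$. It transforms $(z,D_z)$ linearly, according to the Jacobi equation, and
\begin{equation}\label{flow}
(e^{-itH}w)(s)=\mathcal U(s,s-t)\,w(s-t).
\end{equation}

\subsection{Sharpness}

Let $\phi(s)=\mathcal U(s,0)\,\pi^{-d/4}e^{-|z|^2/2}$. Then $H\phi=0$, and
\begin{equation}\label{gauss}
|\phi(s,z)|^2=(\det\pi\Sigma)^{-1/2}e^{-z\cdot\Sigma^{-1}z},\qquad\det\Sigma\leq J(\zeta,s)^2,
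\end{equation}
where $\Sigma$ is the upper left block of $S_\zeta(s)S_\zeta(s)^T$. Fix a real normalised $f\in C_c^\infty(\mathbb R)$, put $f_\sigma(s)=\sigma^{1/2}f(\sigma s)$, and let $J_*$ be the maximum of $J(\zeta,s)$ on the support of $f_\sigma$. Assume for now only that
\begin{equation}\label{range}
(\ln\lambda)^{-2}\leq\sigma\to0,\qquad J_*=\lambda^{o(1)}.
\end{equation}
This holds in the range of Theorem 1.

A long beam can overlap itself and interfere. To deal with this, let $\omega$ be random, with a Schwartz probability density whose Fourier transform is supported in $(-s_0,s_0)$. Define
\[
\psi_\omega=\B(e^{i\omega s}f_\sigma\phi),\qquad
K_\omega=\sigma^{-2}\|(P-\lambda-\omega)\psi_\omega\|^2+\sigma\omega^2\|\psi_\omega\|^2 .
\]
Distinct preimages of a point differ in $s$ by more than $s_0$, so all cross terms vanish in the average $\mathbb E$ over $\omega$. By Lemma 2, $(P-\lambda-\omega)\psi_\omega$ equals $-i\B(e^{i\omega s}f_\sigma'\phi)$ up to an error $(1+|\omega|)^8\lambda^{-1/2+o(1)}$. Hence
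\begin{equation}\label{avg}
\mathbb E\|\psi_\omega\|^2\to1,\qquad\mathbb EK_\omega\to\|f'\|^2 .
\end{equation}

{\it Case $\alpha<0$.} If $\|f'\|<1$, then for a fixed $c>0$ some $\omega$ satisfies $c+K_\omega\leq\|\psi_\omega\|^2$. The normalised state belongs to $\mathcal S(\lambda,\sigma)$. Each point has $O(1/\sigma)$ preimages, so Eq.~(\ref{gauss}) gives $\int|\psi_\omega|^{2+2\alpha}\leq C\sigma^{-2}(V_BJ_*)^{|\alpha|}$. Therefore
\begin{equation}\label{upper}
V_\alpha(\lambda,\sigma)\leq C\sigma^{-2/|\alpha|}\,V_BJ_* .
\end{equation}
On a regular manifold, choose $\zeta$ as in Eq.~(\ref{orbit}), and $f$ supported in $|t|\leq\pi/2+\epsilon$. Then $\sigma\ln J_*\leq(\pi/2+\epsilon)\chi+o(1)$, as required. By monotonicity in $\alpha$, this also settles all cases with $\chi=0$.

{\it Case $\alpha=0$, $\chi>0$.} Use the same $\zeta$, and choose $f$ with $\|f'\|=1$ and $\int|t|f^2\leq k(1+\epsilon)$. Let $u(x)\geq0$ be the minimum of $\ln J(\zeta,s)+z\cdot\Sigma^{-1}z$ over the preimages of $x$ in the support of $f_\sigma(s)\vartheta(rz)$, with $u=\infty$ if there are none. From Eq.~(\ref{gauss}),
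\[
\int e^{-u}\leq CV_B/\sigma,\qquad
\mathbb E\int u|\psi_\omega|^2\leq\int f_\sigma^2\ln J\,ds+\frac d2\leq\frac{k\chi}{\sigma}[1+\epsilon+o(1)].
\]
With Eq.~(\ref{avg}), it follows that some $\omega$ satisfies
\[
\tfrac12K_\omega+\frac{\sigma}{k\chi}\int u|\psi_\omega|^2<[\tfrac32+\epsilon+o(1)]\,\|\psi_\omega\|^2 .
\]
Normalise this state, and put $x=\Delta P/\sigma$ and $y=\sigma\ln(V/V_B)/(k\chi)$. The Gibbs inequality $\ln V\leq\int\rho u+\ln\int e^{-u}$ shows that every limit point of $(x,y)$ has $x^2/2+y\leq3/2+\epsilon$. The lower bound already proved gives $xy\geq1$. Since $x^2/2+1/x-3/2\geq(x-1)^2/2$, both $x$ and $y$ are $1+O(\sqrt\epsilon)$. Starting with $\sigma$ smaller by a factor $1-O(\sqrt\epsilon)$, and letting $\epsilon\to0$, gives the result.

{\it Case $\alpha>0$.} Take a normalised beam $\psi_1=\B(f\phi)$ with a fixed short envelope. Then $\|(P-\lambda)\psi_1\|\leq C$, so some spectral interval of length $\sigma$, within $O(1)$ of $\lambda$, carries weight at least $c\sigma$. The normalised projection $\psi$ of $\psi_1$ onto this interval has $\langle\psi,\psi_1\rangle\geq(c\sigma)^{1/2}$. With $p=2+2\alpha$ one has $\|\psi_1\|_{p'}\leq CV_B^{1/2-1/p}$. H\"older's inequality then gives, on every manifold,
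\begin{equation}\label{pos}
V_\alpha(\lambda,\sigma)\leq C\sigma^{-1-1/\alpha}V_B\qquad(\alpha>0,\ \sigma\leq1).
\end{equation}
This completes the proof of Theorem 1.

\section{APPLICATIONS}

\subsection{Criterion for power-law delocalisation}

{\it Theorem 2:} For any closed manifold the following are equivalent.

(i) There is $c>0$ such that $\max_{0\leq t\leq T}J(\zeta,t)\geq e^{cT}$ for all sufficiently large $T$, uniformly in $\zeta$.

(ii) There is $\kappa>0$ such that $V\geq\lambda^\kappa V_B$ on $\mathcal S(\lambda,1/\ln\lambda)$ for all large $\lambda$.

(iii) There is $\kappa>0$ such that $\|\psi\|_1\geq\lambda^{\kappa-(n-1)/4}$ on $\mathcal S(\lambda,1/\ln\lambda)$ for all large $\lambda$.

\medskip
Condition (i) holds whenever $\chi>0$. This covers Anosov flows, and also non-Anosov examples such as the last entry of Table I. The bounds then apply to all eigenfunctions of large eigenvalue. By Eq.~(\ref{pos}), the analogue of (ii) is false on every manifold for every $\alpha>0$, and in particular for the inverse participation ratio.

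\medskip\noindent{\it Proof:} Assume (i). Since $\ln J$ is Lipschitz, there is an integer $m$, independent of $T$, such that each $\zeta$ has $J(\zeta,iT/m)\geq e^{cT/2}$ for some $1\leq i\leq m$. Partition the wide tubes accordingly into sets $I_1,\dots,I_m$. Take $T=\tau'\ln\lambda$ with $\tau'\leq\min(\tau,5\eta/c)$, and let
\[
E=\{\rho\geq V_B^{-1}e^{-cT/5}\},\qquad v=G1_E\psi .
\]
The Proposition gives $\langle v,U(iT/m)A_{I_i}v\rangle\to0$ for each $i$, whereas $\sum_i\langle\psi,A_{I_i}\psi\rangle\to1$. Moreover $\|U(iT/m)\psi-\psi\|\leq2\tau'$ and $\|\psi-v\|\leq\|1_{M\setminus E}\psi\|+o(1)$. Hence
\[
1\leq Cm\big(\|1_{M\setminus E}\psi\|+\tau'\big)+o(1).
\]
For small $\tau'$, a fixed probability $c_0>0$ therefore lies outside $E$. By Eq.~(\ref{base}), $\ln(V/V_B)\geq c_0cT/5-C$, which is (ii).

Next, (ii) implies (iii) because $\|\psi\|_1^2\geq V$.

Finally, suppose (i) fails. Then there are $T\to\infty$, $\epsilon\to0$ and points $\zeta$ with $J(\zeta,t)\leq e^{\epsilon T}$ on $[0,T]$. One may assume $\epsilon\geq1/T$. Put $\ln\lambda=\sqrt\epsilon\,T$ and $\sigma=4/T$, and choose $f$ supported in $(0,4)$ with $\|f'\|<1$. Then Eq.~(\ref{range}) holds, and $\sigma\ln\lambda\to0$. Eq.~(\ref{upper}) gives $V_{-1/2}(\lambda,\sigma)\leq\lambda^{o(1)}V_B$, so (iii) fails. $\Box$

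\subsection{Constant negative curvature}

On hyperbolic manifolds the propagator is explicit, and the two-time estimate can be continued almost to the time $\frac12\ln\lambda$.

\medskip\noindent{\it Theorem 3:} Let $M$ have curvature $-1$, and fix $\delta>0$. For normalised eigenfunctions $P\psi=\lambda\psi$, as $\lambda\to\infty$,
\begin{equation}\label{conf}
\int_E\rho+\int_F\rho\leq1+o(1)\quad\mbox{uniformly for}\quad|E|\,|F|\leq\lambda^{-d/2-\delta}.
\end{equation}
Consequently $V\geq\lambda^{-(n-1)/4-o(1)}$ and $\|\psi\|_1\geq\lambda^{-(n-1)/8-o(1)}$.

\medskip\noindent{\it Proof:} Take $\epsilon>0$ small, $T=(\frac12-\epsilon)\ln\lambda$, $m(t)=g(t-T)e^{i\lambda t}$, and
\[
W=2\int m(t)\cos\big(t\sqrt{P^2-d^2/4}\,\big)dt .
\]
By the spectral theorem, $\|W\|\leq1+o(1)$ and $W\psi=\psi+o(1)$. The kernel of $W$ is $\sum_\gamma h(\dist(x,\gamma y))$, summed over deck transformations, where $h$ is an inverse Abel transform \cite{abel}. With $\mathcal L=(\sinh t)^{-1}\partial_t$, it is a constant times
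\[
\mathcal L^{d/2}m(s)\quad(n\mbox{ odd}),\qquad
\int_s^\infty\frac{\partial_t\mathcal L^{n/2-1}m(t)}{\sqrt{\cosh t-\cosh s}}\,dt\quad(n\mbox{ even}).
\]
Thus $h(s)=0$ for $s>T+1$, and up to a negligible error
\[
h(s)=\lambda^{d/2}e^{-dT/2}e^{i\lambda s}b(s),
\]
where $b$ is supported in $|s-T|\leq1$ and has uniformly bounded derivatives. For even $n$ this follows on writing $\cosh t-\cosh s=2\sinh\frac{t+s}2\sinh\frac{t-s}2$. The endpoint $t=s$ contributes a factor $\lambda^{-1/2}$, and the phase is nowhere stationary.

Form $\tilde E$ as in Eq.~(\ref{dense}) with $\eta=\epsilon$. Let $\beta_E$ be a cutoff of scale $r$, equal to $1$ on $\tilde E$, whose support has measure at most $C\lambda^\epsilon|E|$. Do likewise for $F$. Localise $x$ and $y$ to small balls by a fixed partition of unity. Let $W_\gamma$ be the operator with kernel $\beta_F(x)h(\dist(x,\gamma y))\beta_E(y)$, omitting the negligible part of $h$. Its Hilbert--Schmidt norm is at most $C\lambda^\epsilon(\lambda^de^{-dT}|E||F|)^{1/2}$, which tends to zero if $(d+2)\epsilon<\delta$.

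The kernel of $W_\gamma^*W_{\gamma'}$ is an integral over $x$ with phase $\lambda[\dist(x,\gamma'y')-\dist(x,\gamma y)]$. Given $\gamma$, the points $\gamma y$ and $\gamma'y'$ are at least $3$ apart for all but boundedly many $\gamma'$. They then subtend an angle at least $ce^{-T}$ at $x$. In the variable $x/r$, the phase has gradient at least $c\lambda^\epsilon$ and bounded higher derivatives, and the cutoffs are uniformly smooth. Integration by parts shows that $W_\gamma^*W_{\gamma'}$ is negligible. The same argument applies to $W_\gamma W_{\gamma'}^*$. There are $O(e^{dT})$ terms, so the Cotlar--Stein lemma gives $\|1_{\tilde F}W1_{\tilde E}\|\to0$.

Now argue as in \cite{landau}. Let $p$ be the sum of the probabilities of $\tilde E$ and $\tilde F$, and put $v=1_{\tilde E}\psi+W^*1_{\tilde F}\psi$. Then $\langle v,\psi\rangle=p+o(1)$ and $\|v\|^2\leq p+o(1)$. Hence $p\leq1+o(1)$, and Eq.~(\ref{conf}) follows from Eq.~(\ref{dense}).

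Finally, let $Z=-\ln\rho/\ln\lambda$ and $z_0=-d/2-\delta$. With probabilities taken under $\rho$,
\[
2\langle Z\rangle-z_0=\int\big[1-\Pr(Z\leq z)-\Pr(Z\leq z_0-z)\big]dz .
\]
The set $\{Z\leq z\}$ has measure at most $\lambda^z$, so the integrand is at least $-o(1)$ uniformly. It is nonnegative outside a bounded interval, since $\rho\leq C\lambda^d$ \cite{sogge}. Thus $\langle Z\rangle\geq z_0/2-o(1)$, and $\delta$ was arbitrary. $\Box$

\subsection{The localisation ratio}

Hall's localisation ratio for position is the volume of the time-averaged position distribution divided by that of the initial one \cite{hall}. Suppose the initial ensemble has wavenumbers in $[\lambda/2,2\lambda]$ and position volume $O(V_B)$. Its infinite-time average is a mixture of eigenfunctions, so concavity of entropy transfers the above bounds to it. For large $\lambda$ the ratio is therefore at least $c\lambda^\kappa$ under condition (i), and at least $\lambda^{(n-1)/4-o(1)}$ in curvature $-1$. On the round sphere, by contrast, the highest-weight harmonics have volume $O(V_B)$ and ratio $1$.

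\section{CONCLUSIONS}

For spreads $1/\ln\lambda\ll\sigma\ll1$, the least ensemble volume on a regular manifold is governed by a single classical number, the smallest Lyapunov sum. Gaussian beams along a least unstable geodesic attain it to leading exponential order. At spread $1/\ln\lambda$, on any closed manifold, a power-law gain occurs exactly when every long geodesic segment is exponentially unstable at some intermediate time. Renyi volumes with $\alpha>0$ show neither effect, which gives a dynamical reason for Hall's preference for ensemble volume over them.

Two limits of these results should be noted. The necessity of condition (i) has been shown for states of small spread, and not for exact eigenfunctions. Also, the exponent in Theorem 3 is not claimed to be optimal; random-wave models suggest that $V$ is bounded below for such eigenfunctions.

\section*{APPENDIX}

Here the Proposition of Sec.~III.B is proved. First $E$ and $F$ are shown to couple to only a few thin tubes. This makes different wide tubes almost orthogonal. Each wide tube is then treated paraxially.

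Set $\eta=1/[200(n+7)]$ and $\ell_0=\lambda^\eta r$. Choose $\tau$ so small that each factor $e^{CT}$ below is at most $\lambda^{0.01}$.

The standard calculus \cite{zworski} will be used for symbols of scale $\ell\geq\ell_0$ supported near $SM$, and for multiplication by functions of that scale. Products, adjoints, and conjugation by $U(t)$ for bounded $t$ correspond to products, conjugates, and composition with $\varphi_t$, with errors $O(r/\ell)$ in norm. One has $\|\Op(a)\|\leq C\sup|a|+O(r/\ell)$. For bounded $t$, the operator $\Op(b)U(t)\Op(a)$ is negligible if $\mathrm{supp}\,b$ misses $\varphi_t(\mathrm{supp}\,a)$. Inserting a cutoff of scale $\ell_0$ after each unit of time extends this to $t=T$, provided the two sets are at least $Ce^{CT}\ell_0$ apart.

If $\beta$ is a function on $M$ and $b$ is a symbol, both of scale $\ell$, then $\|\beta Gu\|^2\leq\int g(t)\|\beta U(t)u\|^2dt$ gives
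\begin{equation}\label{sojourn}
\|\beta\,G\,\Op(b)\|^2\leq C\sup_{\zeta\in\mathrm{supp}\,b}\int g(t)\,|\beta(\gamma_\zeta(t))|^2dt+Cr/\ell .
\end{equation}
In particular, for a ball $O$ of radius $C\lambda^{-0.03}$,
\begin{equation}\label{ball}
\|1_OG\|^2\leq C\lambda^{-0.03}.
\end{equation}

\medskip\noindent{\it 1. Few thin tubes.} Take the tube partition of width $\ell_0$, with operators $B_j$. As for the wide tubes, $G\sum_jB_j-G$ is negligible. Let $\beta$ have scale $\ell_0$, equal $1$ on $\tilde E$, and be supported within $\ell_0$ of $\tilde E$. Call a thin tube {\it active} if it contains a point whose geodesic spends a time at least $\lambda^{-\eta}$ in $\mathrm{supp}\,\beta$ during $|t|\leq s_0$. Let $B_E$ be the sum of the $B_j$ over active tubes. Then Eqs.~(\ref{dense}) and (\ref{sojourn}) give
\begin{equation}\label{few}
\|1_EG(1-B_E)\|\to0 .
\end{equation}

To count the active tubes, let $E^*$ be the $C\ell_0$-neighbourhood of $\tilde E$, so that $|E^*|\leq C\lambda^{(n+2)\eta}V_B$. Every geodesic starting in an active tube spends a time at least $\lambda^{-\eta}$ in $E^*$ during $|t|\leq3s_0$. The pairs of such times with $|t-t'|\geq\lambda^{-\eta}/4$ have measure at least $\lambda^{-2\eta}/2$. By invariance of Liouville measure and polar coordinates, the integral of this measure over $SM$ is at most $C\lambda^{d\eta}|E^*|^2$. Each tube meets $SM$ in measure at least $c\ell_0^{2d}$. The number of active tubes is therefore at most
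\[
N=C\lambda^{(n+7)\eta}=C\lambda^{0.005}.
\]
Define $B_F$ in the same way.

\medskip\noindent{\it 2. Reduction to one wide tube.} By Eq.~(\ref{few}), the operator in Eq.~(\ref{two}) equals $\sum_{\nu\in I}X_\nu+o(1)$, where
\[
X_\nu=1_FG\,B_F\,U(T)A_\nu\,B_E^*\,G1_E .
\]
Only $O(N)$ wide tubes meet an active tube of $E$, and the other terms have a negligible sum. Divide the remaining indices into boundedly many classes, so that within each class:

(a) the points $\zeta_\nu$ lie in one ball of radius $s_0$, and the points $\varphi_T\zeta_\nu$ lie in one such ball;

(b) the sets $\Omega_\nu^*=\bigcup_{|t|\leq1}\varphi_t\Omega_\nu$ are at least $\ell_1$ apart.

\noindent Property (b) can be arranged because, by volume comparison, each $\Omega_\nu^*$ is within $\ell_1$ of boundedly many others. The sets $\varphi_T\Omega_\nu^*$ are then at least $c\lambda^{-0.46}$ apart.

For $\nu\neq\nu'$ in one class, $X_\nu^*X_{\nu'}$ is a sum of at most $N^2$ terms, each with a factor
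\[
(GB_jU(T)A_\nu)^*\,1_F\,(GB_{j'}U(T)A_{\nu'}).
\]
This is negligible unless the thin tubes $j$ and $j'$ come within $Ce^{CT}\ell_0\leq C\lambda^{-0.48}$ of $\varphi_T\Omega_\nu$ and $\varphi_T\Omega_{\nu'}$ respectively. In that case their axes, extended by $s_0$ at both ends, are at least $c\lambda^{-0.46}$ apart in $SM$. By (a) their directions are close, and in particular not opposite. So where the two geodesic segments come within $C\ell_0$ of each other, they make an acute angle of at least $c\lambda^{-0.46}$. All such points lie in a ball $O$ of radius $C\ell_0\lambda^{0.46}\leq C\lambda^{-0.03}$.

Up to a negligible error, the range of $GB_j$ is supported within $C\ell_0$ of its segment. Hence $1_F$ may be replaced by $1_{F\cap O}$, and Eq.~(\ref{ball}) gives $\|X_\nu^*X_{\nu'}\|\leq CN^2\lambda^{-0.03}$. The same argument at time zero bounds $X_\nu X_{\nu'}^*$. By the Cotlar--Stein lemma,
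\[
\Big\|\sum_{\nu\in I}X_\nu\Big\|\leq C\max_{\nu\in I}\|X_\nu\|+CN^2\lambda^{-0.015},
\]
and the last term tends to zero.

Now remove $B_E^*$ and $B_F$ from $X_\nu$, using Eq.~(\ref{few}) again, and write
\[
A_\nu G=\int g(t)\,U(t)\,\Op(a_\nu\circ\varphi_t)\,dt+o(1).
\]
It remains to bound $1_FGU(T')\Op(a)1_E$, uniformly for $T'=T+t$, $a=a_\nu\circ\varphi_t$ and $|t|\leq s_0$. Write $\zeta=\zeta_\nu$ and $J=J(\zeta,T)$.

\medskip\noindent{\it 3. Caustics are rare.} This step uses the twist property of geodesic flows, as in Ma\~n\'e's work on entropy \cite{mane}. Let $Y(s,s')$ be the matrix solution of the Jacobi equation with $Y=0$ and $\partial_sY=1$ at $s=s'$. For $0<\theta<1$ it will be shown that
\begin{equation}\label{twist}
|\det Y(s,s')|\geq c\,\theta^{2d}J
\end{equation}
for $|s'|\leq1$ and $|s-T|\leq1$, outside a set of measure $C\theta$.

For any $d\times d$ solution $Z$ whose data span a Lagrangian subspace, put
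\[
[Z]_s=\det(Z^TZ+Z'^TZ')^{1/2}.
\]
This changes by a bounded factor in bounded time. By Sturm--Morse comparison, $\det Z$ has a uniformly bounded number of zeros in any unit interval. At distance at least $\theta$ from the zeros, comparison for the Riccati equation gives $\|Z'Z^{-1}\|\leq C/\theta$. Hence
\begin{equation}\label{focal}
|\det Z(s)|\geq c\,\theta^d[Z]_s
\end{equation}
outside a set of measure $C\theta$ in each unit interval.

The symplectic singular value decomposition of $S_\zeta(T)$ gives orthogonal Lagrangian subspaces $L_\pm$ with orthogonal images, such that volume in $L_+$ is expanded by $J$. Let the initial data of $Z$ be an orthonormal basis of $L_-$. The Wronskian $Z^T\partial_sY-Z'^TY$ is constant, and equals $Z(s')^T$. At $s=0$ it represents the orthogonal projection of the data of $Y(\cdot,s')$ onto $L_+$. Therefore
\[
[Y(\cdot,s')]_T\geq J\,|\det Z(s')| .
\]
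Applying Eq.~(\ref{focal}) first to $Z$ at $s'$, and then to $Y(\cdot,s')$ at $s$, proves Eq.~(\ref{twist}).

\medskip\noindent{\it 4. One wide tube.} Let $\|u\|=1$. Using the coordinates of Sec.~III.D along $\gamma_\zeta$, write $\Op(a)1_Eu=\B w$, with $w$ supported in $|s|\leq3s_0$. The symbol $a$ has scale $\ell_1$, and over each point its momentum support has diameter $O(\ell_1)$. Its kernel is therefore bounded by $C\mu^n[1+\mu\,\dist(x,y)]^{-n-1}$ with $\mu=\lambda\ell_1$. So $\Op(a)$ is uniformly bounded on $L^1$, and
\begin{equation}\label{wnorm}
\|w\|_2\leq C,\qquad\|w\|_1\leq C(|E|/V_B)^{1/2}.
\end{equation}

On the support of $a$, the symbols corresponding to $z$, $D_z$ and $rD_s$ are $O(\ell_1/r)$. Hence $\N_m(w)\leq C_m\lambda^{m/20}$ for every $m$. Under Eq.~(\ref{flow}), $z$ and $D_z$ transform linearly, with coefficients $O(e^{C|t|})$. The operator $rD_s$ changes by $r$ times a quadratic expression in them, since $H$ is conserved. Thus $\N_8(e^{-itH}w)\leq Ce^{C|t|}\lambda^{0.4}$. Lemma 2 and Duhamel's formula now give
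\[
GU(T')\B w=\B\tilde w+O(e^{CT}\lambda^{-0.1}),\qquad
\tilde w(s)=\int g(s-s'-T')\,\mathcal U(s,s')\,w(s')\,ds' .
\]
Here $\tilde w$ is supported in $|s-T|\leq5s_0$, where $\Phi$ is injective.

Split the integral according to whether Eq.~(\ref{twist}) holds. Since $\mathcal U$ is unitary, the exceptional set contributes at most $C\theta^{1/2}$ in $L^2$, by Cauchy--Schwarz. Elsewhere, the Mehler kernel of $\mathcal U(s,s')$ has modulus $(2\pi)^{-d/2}|\det Y(s,s')|^{-1/2}$. That part is therefore at most $C\theta^{-d}J^{-1/2}\|w\|_1$ in $L^\infty$. The relevant preimage of $F$ has measure at most $C|F|/V_B$. With Eq.~(\ref{wnorm}) this yields
\[
\|1_FG\,U(T')\Op(a)1_E\|\leq C\theta^{1/2}+C\theta^{-d}\left(\frac{|E|\,|F|}{V_B^2J}\right)^{1/2}+o(1),
\]
uniformly in $\nu$ and $t$. Letting $\lambda\to\infty$ and then $\theta\to0$ proves the Proposition. $\Box$

\begin{thebibliography}{99}
\bibitem{hall} M.J.W. Hall, Phys. Rev. A {\bf 59}, 2602 (1999); arXiv:physics/9903045.
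\bibitem{zed} K. Zyczkowski, J. Phys. A {\bf 23}, 4427 (1990); B. Mirbach and H.J. Korsch, Phys. Rev. Lett. {\bf 75}, 362 (1995).
\bibitem{sogge} C.D. Sogge, J. Funct. Anal. {\bf 77}, 123 (1988).
\bibitem{sz} C.D. Sogge and S. Zelditch, Math. Res. Lett. {\bf 18}, 25 (2011).
\bibitem{hs} X. Huang and C.D. Sogge, {\it Curvature and sharp growth rates of log-quasimodes on compact manifolds}, arXiv:2404.13734.
\bibitem{blair} M.D. Blair, {\it Nonconcentration of eigenfunctions in microlocal Kakeya-Nikodym norms: a phase space approach}, arXiv:2607.28882.
\bibitem{an} N. Anantharaman, Ann. Math. {\bf 168}, 435 (2008); N. Anantharaman and S. Nonnenmacher, Ann. Inst. Fourier {\bf 57}, 2465 (2007).
\bibitem{bl} S. Brooks and E. Lindenstrauss, Israel J. Math. {\bf 193}, 1 (2013).
\bibitem{bs} M.D. Blair and C.D. Sogge, Commun. Math. Phys. {\bf 356}, 501 (2017); see also C. Gao, S. Wu and Y. Xi, arXiv:2509.01116.
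\bibitem{ralston} J.V. Ralston, Commun. Math. Phys. {\bf 51}, 219 (1976).
\bibitem{scar} E.G. Vergini and D. Schneider, J. Phys. A {\bf 38}, 587 (2005); S. Brooks, Int. Math. Res. Not. {\bf 2015}, 11934; S. Eswarathasan and S. Nonnenmacher, Ann. Inst. Fourier {\bf 67}, 2307 (2017).
\bibitem{horo} E. Heintze and H.-C. Im Hof, J. Diff. Geom. {\bf 12}, 481 (1977).
\bibitem{mt} {\it Sharp Kakeya--Nikodym bounds for eigenfunctions via Mizohata--Takeuchi estimates}, arXiv:2612.43399.
\bibitem{ciw} A. Carbery, M. Iliopoulou and H. Wang, Rev. Mat. Iberoam. {\bf 40}, 1387 (2024), Theorem 1.2.
\bibitem{dec} L. Guth, A. Iosevich, Y. Ou and H. Wang, Invent. Math. {\bf 219}, 779 (2020); A. Iosevich, B. Liu and Y. Xi, Amer. J. Math. {\bf 144}, 1601 (2022).
\bibitem{lp} P.D. Lax and R.S. Phillips, {\it Scattering Theory} (Academic, New York, 1967).
\bibitem{abel} T.H. Koornwinder, in {\it Special Functions: Group Theoretical Aspects and Applications} (Reidel, Dordrecht, 1984), pp. 1--85.
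\bibitem{landau} H.J. Landau and H.O. Pollak, Bell Syst. Tech. J. {\bf 40}, 65 (1961).
\bibitem{zworski} M. Zworski, {\it Semiclassical Analysis} (AMS, Providence, 2012), Chaps. 4, 11, 14.
\bibitem{mane} R. Ma\~n\'e, J. Diff. Geom. {\bf 45}, 74 (1997).
\end{thebibliography}
\end{document}
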